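\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\str}{\operatorname{str}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}
\title{Stable Learning of Juntas from Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A set of membership queries identifies every $d$-junta if and only if certain bipartite graphs associated with it are connected. We ask how short the paths in these graphs can be made. For real-valued juntas, this length is exactly the factor by which the best deterministic non-adaptive learner amplifies bounded noise in the uniform norm.

We determine it up to an additive constant. With $2^{d+s}$ queries, where $2^{11}d\log n\le 2^s\le 2^{d/2}$, the optimal factor is $2\log_2\log_2(d/s)\pm O(1)$. In particular, $O(d2^d\log n)$ queries, the best known bound for exact learning, already give the factor $2\log_2\log_2 d+O(1)$. A constant factor requires $2^{(1+\Omega(1))d}$ deterministic non-adaptive queries, but only $O(d2^d\log n)$ queries when randomization or a second round is allowed.
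\end{abstract}

\begin{keyword}
Membership queries \sep Juntas \sep Non-adaptive learning \sep Bounded noise \sep Bipartite connected families
\end{keyword}
\end{frontmatter}

\section{Introduction}

In many applications of learning from membership queries,~\cite{A87}, a query is an experiment with $n$ binary factors, and at most $d$ of the factors affect the outcome. Such an outcome function is called a $d$-junta. Damaschke,~\cite{D00}, characterized the sets of queries that identify every boolean $d$-junta. They are the \emph{$d$-wise bipartite connected families}: each choice of two possible sets of relevant variables gives rise to bipartite graphs whose edges are queries, and all these graphs have to be connected. Bshouty and Costa,~\cite{BC}, constructed such a family of size $O(d2^d\log n)$ by greedily merging connected components.

In this paper we ask about the distances in these graphs. \emph{How many queries does it take to connect all of them by short paths?}

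The question arises as soon as the outcome of the experiment is a measured number. Two juntas that agree on the queries agree everywhere because equality propagates along paths. If they only agree approximately, the discrepancies add up along the path. Suppose that the target is a real-valued $d$-junta, that every answer may be off by at most $1$, and that the error of the learner is measured in the uniform norm. Then the best error achievable from a set of queries is exactly the largest distance between opposite vertices in its graphs (Lemma~\ref{char}). We call this number the \emph{stretch} of the set.

The closest earlier work that we know on this noise model is by DeVore, Petrova and Wojtaszczyk,~\cite{DPW}. They recover from point values a function on $[0,1]^n$ that is uniformly close to a function of $d$ variables, and their bound multiplies the tolerance by a factor linear in $d$. Wojtaszczyk,~\cite{W11}, reduced the number of non-adaptive points to the adaptive one, up to a factor depending on $d$. These papers treat a more general domain. We work on the boolean cube, and the dependence on $d$ is what we study. We know of no earlier lower bound on the amplification of the noise. Related results for polynomials concern uniform-norm learning under stochastic noise,~\cite{DMVV}, and discretization of the uniform norm,~\cite{BKSVZ}.

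\subsection{Results for Deterministic Non-adaptive Learning}

All logarithms are to base $2$, and we assume throughout that $n\ge 2d\ge 4$.

Two bounds follow from known constructions and Lemma~\ref{char}. The family of~\cite{BC} has connected graphs on at most $2^{d+1}$ vertices, which gives result (1) in Table~\ref{results}. An $(n,2d)$-universal set makes all the graphs complete, which gives result (2).

\begin{table}[ht]
\centering\small
\caption{Error of learning a real $d$-junta when each answer is off by at most $1$}
\label{results}
\begin{tabular}{l|c|l|l}
\toprule
 & & Queries & Error\\
\midrule
\multicolumn{4}{c}{\bf Deterministic Non-adaptive}\\
\midrule
Previous & (1) & $O(d2^d\log n)$ & $<2^{d+1}$\\
 & (2) & $O(d4^d\log n)$ & $1$\\
\midrule
Here & (3) & $2^{d+s}$, \ $1\le s\le d/2$ & $\ge 2\log\log(d/s)-15$\\
 & (4) & $2^{d+s}$, \ $2^{11}d\log n\le 2^s\le 2^{d/2}$ & $\le 2\log\log(d/s)+150$\\
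 & (5) & $O(d2^d\log n)$ & $\le 2\log\log d+150$\\
\midrule
\multicolumn{4}{c}{\bf Randomized Non-adaptive}\\
\midrule
Here & (6) & $O(2^d(d\log n+\log(1/\delta)))$ & $\le 13$\\
\midrule
\multicolumn{4}{c}{\bf Deterministic, Two Rounds}\\
\midrule
Here & (7) & $O(d2^d\log n)$ & $\le 13$\\
\bottomrule
\end{tabular}
\end{table}

With $2^{d+s}$ queries, a graph with $2^d$ vertices on each side has average degree $2^s$. One might therefore expect the stretch to be about $d/s$, and uniformly random queries do no better than that. The optimum is far smaller. Results (3) and (4), which are Theorems~\ref{lower} and~\ref{upper}, show that it is
$$2\log\log(d/s)\pm O(1).$$
Result (5) is a special case of (4). It gives stability with the same order of query complexity, and the same $n^{O(d)}$ running time, as the exact learning algorithm of~\cite{BC}. We have not tried to optimize the additive constants.

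The construction takes random centers and adds biased noise to them. Around a center, a pattern with $x$ fewer flipped bits than usual has about $4^x$ times as many neighbors. The best of these neighbors has about $\sqrt{xd}$ fewer flipped bits than usual. So each step along a path replaces $x/d$ by its square root, and a vertex of very high degree is reached quickly. Climbing through vertices of increasing degree is the mechanism behind the short distances in the random graphs of Chung and Lu,~\cite{CL}. Here a single set of queries has to produce this effect in all of its graphs at once.

The lower bound shows that no set of queries allows an essentially faster climb. It rests on a concentration inequality for the logarithms of the degrees, which we prove in the manner of the blowing-up lemma,~\cite{AGK}.

\subsection{Results for Randomized and Adaptive Learning}

For exact deterministic learning, the adaptive and non-adaptive query bounds in~\cite{BC} coincide. With noise, the two models are exponentially far apart. By (3), any constant error requires $2^{(1+\Omega(1))d}$ deterministic non-adaptive queries. Results (6) and (7), which are Theorems~\ref{rand} and~\ref{adap}, show that either randomization or one more round gives error $13$ with $O(d2^d\log n)$ queries. In (6), $\delta$ is the failure probability.

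\section{Definitions and Preliminary Results}

For $a\in\{0,1\}^n$ and $I\subseteq[n]$, let $a_I$ be the restriction of $a$ to $I$. The Hamming weight of $a$ is $|a|$, and $\oplus$ is addition modulo $2$. A set $U\subseteq\{0,1\}^n$ is \emph{$(n,d)$-universal} if $\{a_S : a\in U\}=\{0,1\}^S$ for every $S\subseteq[n]$ of size $d$.

A \emph{real $d$-junta} is a function $f:\{0,1\}^n\to\mathbb R$ that depends only on $x_S$ for some $S$ of size $d$. The learner has query access to a function $\tilde f$ with $\|\tilde f-f\|_\infty\le 1$. Both $f$ and $\tilde f$ are fixed before the learner starts. The \emph{error} of its output $\hat f$ is $\|\hat f-f\|_\infty$, and we consider the worst case over $f$ and $\tilde f$. Other noise levels follow by scaling. Arithmetic operations on answers have unit cost.

\subsection{Bipartite Connected Families and Their Stretch}

A \emph{frame} is a tuple $F=(I,J,K,z)$, where $I,J,K\subseteq[n]$ are disjoint, $|I|=|K|=k$ and $|J|=d-k$ for some $0\le k\le d$, and $z\in\{0,1\}^J$. The letter $k$ always refers to the frame under discussion. There are at most $(d+1)2^dn^{2d}\le n^{3d}$ frames.

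For $A\subseteq\{0,1\}^n$, the bipartite multigraph $B(F,A)$ has left side $\{0,1\}^I$ and right side $\{0,1\}^K$. Every $a\in A$ with $a_J=z$ contributes an edge between $a_I$ and $a_K$. These are the graphs of~\cite{D00,BC}. We define the \emph{stretch} of $A$ by
$$\str(A)=\max_F\ \max_{u\text{ left},\ v\text{ right}}\ \dist_{B(F,A)}(u,v).$$
Thus $\str(A)<\infty$ if and only if $A$ is a $d$-wise bipartite connected family, and $\str(A)=1$ if and only if $A$ is $(n,2d)$-universal.

The next lemma is a quantitative form of Damaschke's characterization.

\begin{lemma}\label{char}
The least error of a deterministic algorithm that asks the queries $A$ is $\str(A)$. If $\str(A)<\infty$, then all real $d$-juntas $f,g$ satisfy
\begin{equation}\label{norming}
\|f-g\|_\infty\le\str(A)\cdot\max_{a\in A}|f(a)-g(a)|.
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ and $g$ depend on the $d$-sets $S$ and $T$. Given $x$, consider the frame $(S\setminus T,\,S\cap T,\,T\setminus S,\,x_{S\cap T})$. Label the left vertices by the corresponding values of $f$, and the right vertices by those of $g$. The labels at the ends of an edge $a$ are $f(a)$ and $g(a)$. Summing along a shortest path from $x_{S\setminus T}$ to $x_{T\setminus S}$ proves (\ref{norming}).

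Call a real $d$-junta \emph{consistent} if it is within $1$ of every answer. By (\ref{norming}), two consistent juntas differ by at most $2\str(A)$ everywhere. Let $\hat f(x)$ be the midpoint of the largest and smallest values of a consistent junta at $x$. Its error is at most $\str(A)$.

Conversely, let $D\le\str(A)$ be an integer. Take a frame $(I,J,K,z)$ with a left vertex $u$ and a right vertex $v$ at distance at least $D$, and put $\phi(w)=2\min(\dist(u,w),D)$. When $x_J=z$, let $f(x)=\phi(x_I)$ and $g(x)=\phi(x_K)$. Otherwise let $f(x)=g(x)=0$. These $d$-juntas differ by at most $2$ on $A$, so the answers $(f+g)/2$ are legal for both. They differ by $2D$ at any point with $(x_I,x_J,x_K)=(u,z,v)$. Hence the error is at least $D$ for one of them.
\end{proof}

The algorithm in this proof is easy to implement. For a fixed $d$-set $S$, consistency confines each entry of the truth table to an interval, independently of the other entries. Trying all $S$, we can evaluate $\hat f$ in time $n^{O(d)}|A|$. In the same time we can find a consistent $d$-junta, whose error is at most $2\str(A)$.

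\subsection{A Greedy Construction}

We use the method of pessimistic estimators,~\cite{R88}, in the following form. Assignments are chosen one at a time, and there are at most $P$ \emph{tasks}. Each task $\tau$ has a rule that says whether a new assignment \emph{advances} it. The rule may depend on the earlier assignments. The task is \emph{open} until it has been advanced $q_\tau$ times, where $q_\tau\ge1$ is its \emph{quota}.

\begin{lemma}\label{greedy}
Let $\mu$ be a product distribution on $\{0,1\}^n$. Suppose that whenever $\tau$ is open, an assignment drawn from $\mu$ advances it with probability at least $p_\tau$. If
$$t\,p_\tau\ge 2(q_\tau+\ln P)\quad\text{for every }\tau,$$
then some sequence of $t$ assignments meets all the quotas.
\end{lemma}

\begin{proof}
After $i$ assignments, let $r_\tau$ be the remaining quota of $\tau$, and put
$$\Phi_i=\sum_{\tau\text{ open}}2^{r_\tau}(1-p_\tau/2)^{t-i}.$$
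Then $\Phi_0\le\sum_\tau 2^{q_\tau}e^{-q_\tau}/P<1$. Advancing a task halves $2^{r_\tau}$ or removes its term. So a random next assignment gives $\mathbf E[\Phi_{i+1}]\le\Phi_i$, and we choose one with $\Phi_{i+1}\le\Phi_i$. At the end $\Phi_t<1$, so no task is open.
\end{proof}

In all our applications $P=n^{O(d)}$, each bit of $\mu$ has mean $1/2$ or $1/5$, and each rule reads at most $2d$ bits of the new assignment and can be evaluated in time $n^{O(d)}poly(t)$. Fixing the bits one by one by conditional expectations then finds the sequence deterministically in time $n^{O(d)}poly(t)$.

\subsection{Two Standard Estimates}

The first estimate is concentration on the cube.

\begin{lemma}\label{conc}
If $X,Y\subseteq\{0,1\}^d$ are at Hamming distance at least $r$, then one of them has uniform measure at most $e^{-r^2/(2d)}$.
\end{lemma}

\begin{proof}
We may assume that both sets are nonempty. The distance of a random point from $X$ is $0$ on $X$ and at least $r$ on $Y$. On one of the two sets it deviates from its mean by at least $r/2$, in a fixed direction. By the bounded differences inequality,~\cite{M89}, such a deviation has probability at most $e^{-2(r/2)^2/d}$.
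\end{proof}

The second estimate concerns independent bits of mean $1/5$. Let
$$\eta=\log5-8/5=0.7219\ldots$$
be their entropy. A given string of length $l$ and weight $w=l/5-x$ has probability
\begin{equation}\label{pointmass}
4^{l-w}5^{-l}=2^{-\eta l}4^{x}.
\end{equation}
For $l\ge1$, the method of types,~\cite[Section 11.1]{CT}, gives $\Pr[\mathrm{Bin}(l,p)=w]\ge e^{-l\,\mathrm{KL}(w/l\,\|\,p)}/(l+1)$, where the divergence is in natural units. Since $\mathrm{KL}(q\|p)\le(q-p)^2/(p(1-p))$,
\begin{equation}\label{binom}
\Pr[\mathrm{Bin}(l,1/5)=w]\ge\frac{1}{l+1}\,e^{-25x^2/(4l)}.
\end{equation}
If $0\le x\le l/5$, then $25x^2/(4l)\le x\ln4$. Dividing (\ref{binom}) by (\ref{pointmass}) gives
\begin{equation}\label{sphere}
\binom lw\ge\frac{2^{\eta l}16^{-x}}{l+1},
\end{equation}
which also holds for $l=0$. Finally, by (\ref{pointmass}), at most $2^{\eta l}$ strings of length $l$ have weight at most $l/5$.

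\section{Deterministic Non-adaptive Algorithms}

In this section we determine the optimal stretch up to an additive constant.

\subsection{Lower Bound}

Counting paths gives a lower bound when all degrees are small. For example, let $A$ consist of $2^{d+s}$ independent uniform assignments, where $2^s\ge6d$, and fix a frame with $k=d$. By the Chernoff bound, all its degrees are at most $2^{s+1}$ with probability $1-o(1)$ as $d\to\infty$. At most $2^{(s+1)D+1}$ vertices are then within distance $D$ of a given vertex, so $\str(A)\ge(d-1)/(s+1)$.

A general set may have vertices of large degree. We show that in a suitable frame, most vertices are far from them.

For $\pi\in\{0,1\}^d$, let $I_\pi=\{2i-\pi_i: i\in[d]\}$, and let $\bar\pi$ be the complement of $\pi$. Let $G_\pi$ be the graph of $A$ for the frame with $I=I_\pi$, $K=I_{\bar\pi}$ and $J=\varnothing$. Every $a\in A$ is an edge of $G_\pi$, and degrees are counted with multiplicity. The endpoints of $a$ have degrees $\deg_\pi(a)$ and $\deg_{\bar\pi}(a)$, where
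$$\deg_\pi(a)=|\{b\in A: b_{I_\pi}=a_{I_\pi}\}|.$$

\begin{lemma}\label{steep}
Let $\lambda\ge1$, suppose that $\ell:=\log(d/\lambda)\ge128$, and put $\lambda'=2\ell\sqrt{\lambda d}$. Call an edge of $G_\pi$ \emph{$\lambda$-steep} if one endpoint has degree at most $2^\lambda$ and the other has degree greater than $2^{\lambda'}$. For a uniform $\pi$, the expected number of $\lambda$-steep edges is at most $4|A|2^{-4\lambda}$.
\end{lemma}

\begin{proof}
Let $r=\lceil\sqrt{6\lambda d}\,\rceil$, so that $r\le3\sqrt{\lambda d}\le d$. For $R\subseteq[d]$ of size $r$, partition $A$ into \emph{$(\pi,R)$-classes} according to the coordinates $2i-\pi_i$ with $i\notin R$. Call $a$ \emph{unstable for $\pi$} if, for some such $R$, its $(\pi,R)$-class has more than $2^{\lambda'-\lambda}\deg_\pi(a)$ elements.

Fix $\pi$ and $R$. A $(\pi,R)$-class splits into at most $2^r$ parts according to the full pattern on $I_\pi$. The parts that are smaller than the class by a factor of more than $2^{\lambda'-\lambda}$ make up at most a fraction $2^{r+\lambda-\lambda'}$ of it. Also,
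$$\log\left(\binom dr2^r\right)\le r\log\frac{2ed}{r}\le3\sqrt{\lambda d}\left(\frac\ell2+2\right)\le\lambda'-5\lambda.$$
By the union bound over $R$, for every $\pi$ at most $|A|2^{-4\lambda}$ elements of $A$ are unstable.

Now fix $a\in A$ and define
\begin{align*}
X&=\{\pi:\deg_\pi(a)\le2^\lambda\text{ and $a$ is not unstable for }\pi\},\\
Y&=\{\pi:\deg_\pi(a)>2^{\lambda'}\}.
\end{align*}
Suppose that $\pi\in X$ and $\pi'\in Y$ agree outside a set $R$ of size $r$. The $(\pi,R)$-class of $a$ contains every $b\in A$ that agrees with $a$ on $I_{\pi'}$. It therefore has more than $2^{\lambda'}\ge2^{\lambda'-\lambda}\deg_\pi(a)$ elements, a contradiction. So $X$ and $Y$ are at distance greater than $r$. Since both $\pi$ and $\bar\pi$ are uniform, Lemma~\ref{conc} gives
$$\Pr[\pi\in X\text{ and }\bar\pi\in Y]\le e^{-r^2/(2d)}\le e^{-3\lambda}\le2^{-4\lambda}.$$

If $\deg_\pi(a)\le2^\lambda$ and $\deg_{\bar\pi}(a)>2^{\lambda'}$, then either this event occurs or $a$ is unstable for $\pi$. The expected number of such $a$ is thus at most $2|A|2^{-4\lambda}$. Exchanging the two sides gives the other factor of $2$.
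\end{proof}

We now prove the lower bound.

\begin{theorem}\label{lower}
Let $1\le s\le d/2$. Every set $A$ of at most $2^{d+s}$ assignments satisfies
$$\str(A)\ge2\log\log(d/s)-15.$$
\end{theorem}

\begin{proof}
Put $\lambda_0=s+5$, and write $\ell_i=\log(d/\lambda_i)$. Note that $\log(d/s)<\ell_0+3$. If $\ell_0<128$, the claimed bound is less than $1$ and there is nothing to prove.

Otherwise, as long as $\ell_i\ge128$, define $\lambda_{i+1}=2\ell_i\sqrt{\lambda_id}$. Then
$$\ell_{i+1}=\ell_i/2-\log(2\ell_i)\in[\ell_i/4,\ \ell_i/2].$$
In particular $\lambda_{i+1}\ge2\lambda_i$, so $\lambda_0+\dots+\lambda_i\le2\lambda_i$. Let $t$ be the first index with $\ell_t<128$. Then $\ell_t\ge32$, so $\lambda_t\le2^{-32}d$.

To estimate $t$, let $\psi(\ell)=\ell+6\log\ell$. For $i<t$,
$$\psi(\ell_{i+1})\ge\ell_i/2+5\log\ell_i-13\ge\psi(\ell_i)/2.$$
Since $\psi(\ell_t)<170$, we get $2^t\ge\ell_0/170\ge\log(d/s)/256$. That is,
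\begin{equation}\label{steps}
t\ge\log\log(d/s)-8.
\end{equation}

Call a vertex $w$ of $G_\pi$ \emph{tame} if, for every $0\le i\le t$, all vertices at distance $i$ from $w$ have degree at most $2^{\lambda_i}$. We count the vertices that are not tame. At most $2|A|2^{-\lambda_0}\le2^{d-4}$ of them violate the condition at distance $0$.

For any other such $w$, let $i+1$ be the smallest distance at which the condition is violated. Take a shortest path $w=w_0,\dots,w_{i+1}$ to a violating vertex. Its last edge is $\lambda_i$-steep, and $w_j$ has degree at most $2^{\lambda_j}$ for $j\le i$. The last edge determines $w_i$, and walking back from $w_i$ leaves at most $2^{\lambda_1+\dots+\lambda_i}\le2^{2\lambda_i}$ possibilities for $w$. By Lemma~\ref{steep}, the expected number of vertices that are not tame is at most
$$2^{d-4}+\sum_{i<t}2^{d+s+2-2\lambda_i}\le2^{d-4}+2^{d-3}\sum_{i<t}2^{-\lambda_i}<2^{d-1}.$$

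Fix $\pi$ for which this number is less than $2^{d-1}$. There is a tame left vertex $u$, and there are more than $2^{d-1}$ tame right vertices. Suppose that a tame right vertex is at distance $2i+1$ from $u$, where $i\le t$. The degrees along a shortest path to it are bounded, in order, by
$$2^{\lambda_0},\dots,2^{\lambda_i},\,2^{\lambda_i},\dots,2^{\lambda_0}.$$
At most $2^{4\lambda_i}$ paths from $u$ satisfy these bounds. Since $\sum_{i\le t}2^{4\lambda_i}\le2^{4\lambda_t+1}<2^{d-1}$, some tame right vertex is at distance greater than $2t+1$ from $u$. The theorem follows from (\ref{steps}).
\end{proof}

\subsection{Upper Bound}

\begin{theorem}\label{upper}
Let $2^s\ge2^{11}d\log n$. There is a set $A$ of at most $2^{d+s}$ assignments such that $\str(A)\le2\log\log(d/s)+150$ if $s\le d/2$, and $\str(A)\le41$ if $s>d/2$. It can be constructed deterministically in time $n^{O(d)}poly(2^s)$.
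\end{theorem}

Throughout this subsection, let $\Delta=\lfloor2^s/22\rfloor$ and $\sigma=\log\Delta$. Then
$$\Delta\ge64d\log n,\qquad\Delta\ge\max(256,\,64(d+1)),\qquad s\le\sigma+5\le2\sigma.$$
Each application of Lemma~\ref{greedy} will have at most $P=2n^{4d}$ tasks, and $\ln P\le\Delta/16$.

The construction has three parts. A set $E$ of biased assignments creates short paths to the zero vertex. A set $Z$ of centers translates these paths so that they serve many vertices. A last set joins the pieces.

\medskip\noindent{\bf The biased assignments.}
Call a frame \emph{typical} if $|z|=\lfloor(d-k)/5\rfloor$. For $5/k\le\alpha\le1$, let $W_\alpha$ be the set of strings of length $k$ whose weight is at most
$$w(\alpha)=\lceil(1-\alpha)k/5\rceil.$$
We regard $W_\alpha$ as a set of vertices on either side. Note that $W_1$ contains only the zero string, and that
\begin{equation}\label{deficit}
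0\le\alpha k/5-1<k/5-w(\alpha)\le\alpha k/5.
\end{equation}
By (\ref{sphere}) and the sentence following it,
\begin{equation}\label{ball}
\frac{2^{\eta k}16^{-\alpha k/5}}{k+1}\le|W_\alpha|\le2^{\eta k}.
\end{equation}

\begin{lemma}\label{climb}
There is a set $E$ of at most $\Delta^22^{\eta d}$ assignments with the following property. For every typical frame $F$ and every $\alpha$ with $5/k\le\alpha\le1/2$, each vertex of $W_\alpha$, on either side of $B(F,E)$, is within distance $\log\log(1/\alpha)+6$ of the left zero vertex.
\end{lemma}

\begin{proof}
Let $\mu$ have independent bits of mean $1/5$, and put $p=2^{-\eta d}/(4(d+1))$. For a frame, a vertex $u$ and an integer $0\le w\le k$, consider the event that an assignment gives an edge from $u$ to a vertex of weight $w$. Make each such event of $\mu$-probability at least $p$ a task with quota $1$. There are at most $n^{3d}2^{d+1}(d+1)\le P$ tasks. For $t=\lfloor\Delta^22^{\eta d}\rfloor$ we have $tp\ge\Delta\ge2(1+\ln P)$. So Lemma~\ref{greedy} gives a set $E$ that meets all of these events.

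Let $F$ be typical, $5/k\le\alpha\le1$ and $u\in W_\alpha$, and put $\alpha'=\min(1,\,1.05\sqrt\alpha)\ge\alpha$. By (\ref{pointmass}), (\ref{binom}) and (\ref{deficit}), the probability of an edge from $u$ to a vertex of weight $w(\alpha')$ is at least
$$2^{-\eta(d-k)}\cdot2^{-\eta k}4^{\alpha k/5-1}\cdot\frac{e^{-(\alpha')^2k/4}}{k+1}.$$
The three factors correspond to $z$, to $u$, and to the other endpoint. The product is at least $p$, because
$$(\alpha')^2/4\le0.276\,\alpha\le\alpha(\ln4)/5.$$
Hence every vertex of $W_\alpha$ has a neighbor in $W_{\alpha'}$.

Now start with $\alpha\le1/2$ and iterate. After $i=\lceil\log\log(1/\alpha)\rceil+3$ steps the parameter is at least $\alpha^{2^{-i}}\ge2^{-1/8}$. Since $1.05\cdot2^{-1/16}>1$, one more step reaches a zero vertex. The case $\alpha=1$ shows that the two zero vertices are adjacent.
\end{proof}

\medskip\noindent{\bf The centers.}
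Call a frame \emph{large} if $k\ge20\sigma$, and \emph{small} otherwise. For a large frame, put $\alpha_F=5\sigma/k$, so that $5/k\le\alpha_F\le1/4$. Say that $c\in\{0,1\}^n$ \emph{fits} $F=(I,J,K,z)$ if $(I,J,K,z\oplus c_J)$ is typical.

\begin{lemma}\label{centers}
There is a set $Z$ of at most $2^{(1-\eta)d}/\Delta$ assignments such that, for every large frame $F$, each of the sets
$$L_F=\bigcup_{c\in Z\text{ fits }F}(c_I\oplus W_{\alpha_F}),\qquad R_F=\bigcup_{c\in Z\text{ fits }F}(c_K\oplus W_{\alpha_F})$$
has at least $2^k\Delta^{-9}$ elements.
\end{lemma}

\begin{proof}
If there is no large frame, take $Z=\varnothing$. Otherwise we apply Lemma~\ref{greedy} with the uniform distribution and two tasks for each large frame. We describe the task for $R_F$; the task for $L_F$ is symmetric.

Write $W=W_{\alpha_F}$. By (\ref{ball}), $2^{\eta k}\Delta^{-5}\le|W|\le2^{\eta k}$. Put $Q=2^{(1-\eta)k}\Delta^{-3}$. Since $k\ge20\sigma$, we have $Q\ge\Delta^2$. The quota is $\lceil Q\rceil$. Let $G$ be the union of the sets $c_K\oplus W$ over the assignments $c$ that have advanced the task so far. A new $c$ advances it if $c$ fits $F$ and at least half of $c_K\oplus W$ lies outside $G$.

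While the task is open, $|G|\le Q|W|\le2^k/4$. The expected size of $(c_K\oplus W)\cap G$ is then at most $|W|/4$. By Markov's inequality, the second condition holds with probability at least $1/2$. The first condition is independent of it, and by (\ref{sphere}) it has probability at least $2^{-(1-\eta)(d-k)}/(16(d+1))$. So we can take
$$p_\tau=\frac{2^{-(1-\eta)(d-k)}}{32(d+1)}.$$
Let $t=\lfloor2^{(1-\eta)d}/\Delta\rfloor$, which is at least $2^{(1-\eta)d}/(2\Delta)$. Then
$$t\,p_\tau\ge\frac{2^{(1-\eta)k}}{64(d+1)\Delta}\ge\Delta Q\ge2(\lceil Q\rceil+\ln P).$$
All quotas can therefore be met, and then $|R_F|\ge Q|W|/2\ge2^k\Delta^{-9}$.
\end{proof}

\medskip\noindent{\bf Joining the pieces.}
The next lemma connects sets of vertices that are given in advance.

\begin{lemma}\label{join}
Suppose we are given at most $n^{4d}$ triples $(F,X,Y)$, where $X$ is a set of left vertices of the frame $F$, $Y$ is a set of right vertices, and $|X||Y|\ge2^k\Delta^{-20}$. There is a set $A_0$ of at most $21\Delta2^d$ assignments such that, for each triple, $B(F,A_0)$ has a path of length at most $41$ from $X$ to $Y$.
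\end{lemma}

\begin{proof}
We use $21$ stages. Each applies Lemma~\ref{greedy} with the uniform distribution and $t=\Delta2^d$.

In each of the first $20$ stages, both sets of each triple get a task. The task of $X$ is advanced by an edge from $X$ to a vertex that this task has not yet collected, and it then collects that vertex. Its quota is
$$q_\tau=\left\lceil\min\left(\sqrt\Delta\,|X|,\ 2^{k-1}\right)\right\rceil\le\Delta|X|/8.$$
While the task is open, fewer than half of the opposite vertices have been collected. So we can take $p_\tau=|X|2^{-d-1}$, and
$$t\,p_\tau=\Delta|X|/2\ge2(q_\tau+\ln P).$$
The task of $Y$ is defined in the same way. At the end of the stage, we replace each set by the set that its task collected. The two new sets are again on opposite sides.

After $20$ stages, the two sets are nonempty and have sizes at least $\min(\Delta^{10}|X|,2^{k-1})$ and $\min(\Delta^{10}|Y|,2^{k-1})$, in terms of the original sets. The product of their sizes is thus at least $2^{k-1}$. A uniform assignment gives an edge between them with probability at least $2^{-(d-k)}2^{k-1}4^{-k}=2^{-d-1}$. The last stage, with quota $1$, supplies such an edge for every triple. Following the earlier stages back from both its ends gives a walk of length $41$ between $X$ and $Y$.
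\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Construct $E$ and $Z$, and then apply Lemma~\ref{join} to the following triples.
\begin{enumerate}
\item[(a)] For each small frame, $(F,\{u\},\{v\})$ for all left $u$ and right $v$.
\item[(b)] For each large frame, $(F,\{u\},R_F)$ and $(F,L_F,\{v\})$ for all left $u$ and right $v$.
\item[(c)] For each large frame, $(F,\ c_I\oplus W_{1/4},\ c'_K\oplus W_{1/4})$ for all $c,c'\in Z$ that fit $F$.
\end{enumerate}
The size condition holds in (a) because $2^k<\Delta^{20}$, and in (b) by Lemma~\ref{centers}. It holds in (c) because (\ref{ball}) gives $|W_{1/4}|\ge2^{(\eta-1/5)k}/(k+1)\ge2^{k/2}/\Delta$. Since $|Z|^2\le2^d$, there are at most $4^d\le n^d$ triples per frame. Let
$$A=A_0\cup\{c\oplus e: c\in Z,\ e\in E\}.$$
Then $|A|\le21\Delta2^d+|Z||E|\le22\Delta2^d\le2^{d+s}$.

In a small frame, opposite vertices are at distance at most $41$ by (a). If $s>d/2$, then $20\sigma\ge10s>d$ and all frames are small.

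Now let $F=(I,J,K,z)$ be large, and put $b=\log\log(1/\alpha_F)+6$. If $c\in Z$ fits $F$, then translation by $c$ maps the graph of $E$ for the typical frame $(I,J,K,z\oplus c_J)$ into $B(F,A)$. By Lemma~\ref{climb}, the left vertex $c_I$ is therefore
\begin{itemize}
\item within distance $b$ of every vertex of $c_I\oplus W_{\alpha_F}$ and $c_K\oplus W_{\alpha_F}$, and
\item within distance $7$ of every vertex of $c_I\oplus W_{1/4}$ and $c_K\oplus W_{1/4}$.
\end{itemize}

Let $u$ be a left vertex and $v$ a right vertex. By (b), there are $c,c'\in Z$ that fit $F$ with $\dist(u,c_I)\le41+b$ and $\dist(v,c'_I)\le41+b$. By (c), $\dist(c_I,c'_I)\le7+41+7$. Hence
$$\dist(u,v)\le137+2b=149+2\log\log\frac{k}{5\sigma}\le150+2\log\log\frac ds.$$
The running time follows from the remark after Lemma~\ref{greedy}.
\end{proof}

\subsection{Consequences for Learning}

Lemma~\ref{char} turns the two theorems into bounds on the error.

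\begin{corollary}
There is a deterministic non-adaptive algorithm that learns real $d$-juntas with error at most $2\log\log d+150$, in time $n^{O(d)}$, from $O(d2^d\log n)$ queries. Every deterministic non-adaptive algorithm with at most $2^{d+2\sqrt d}$ queries has error at least $2\log\log d-O(1)$.
\end{corollary}

\begin{proof}
Take $2^s=2^{11}d\log n$ in Theorem~\ref{upper}. For large $d$, take $s=2\sqrt d$ in Theorem~\ref{lower}.
\end{proof}

The algorithm is thus optimal up to an additive constant whenever $2d\le n\le2^{2^{\sqrt d}}$. We can also fix the error and solve for the number of queries.

\begin{corollary}\label{fixed}
Let $\theta(x)=2^{-2^{x/2}}$. For deterministic non-adaptive learning with error at most $D$:
\begin{enumerate}
\item If $D\ge1$ and $d>1/\theta(D+15)$, then at least $2^{(1+\theta(D+15))d}$ queries are necessary.
\item If $D\ge150$, then $O(2^{(1+\theta(D-150))d}+d2^d\log n)$ queries are sufficient.
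\end{enumerate}
\end{corollary}

\begin{proof}
We have $2\log\log(1/\theta(x))=x$. A set smaller than the bound in part 1 has size at most $2^{d+s}$ for some $1\le s<\theta(D+15)d$, and Theorem~\ref{lower} shows that its stretch exceeds $D$. For part 2, take $s=\max(\theta(D-150)d,\ \log(2^{11}d\log n))$ in Theorem~\ref{upper}.
\end{proof}

\noindent{\bf Remark.} The noise level need not be known. Suppose that an arbitrary function $\tilde f$ is within $\epsilon$ of some real $d$-junta $f$. Let $g$ be a $d$-junta that minimizes $\max_{a\in A}|g(a)-\tilde f(a)|$. Then $|g-f|\le2\epsilon$ on $A$, and (\ref{norming}) gives $\|g-\tilde f\|_\infty\le(2\str(A)+1)\epsilon$. So $O(d2^d\log n)$ fixed queries suffice to find a junta whose uniform distance from $\tilde f$ is within a factor $O(\log\log d)$ of the best possible.

\section{Randomized Non-adaptive Algorithms}

In the lower bound, the target and the noise are chosen after the queries. In this section we show that the error drops to a constant when they are chosen first. We start with a lemma.

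\begin{lemma}\label{far}
If two real $d$-juntas $g,g'$ satisfy $\|g-g'\|_\infty>12$, then $|g(x)-g'(x)|>4$ for at least a fraction $2^{-d}$ of all $x$.
\end{lemma}

\begin{proof}
At a point where the difference exceeds $12$, form the frame and label its vertices as in the proof of Lemma~\ref{char}. Number the left vertices $u_1,\dots,u_{2^k}$ and the right vertices $v_1,\dots,v_{2^k}$ so that the labels of $u_1$ and $v_1$ differ by more than $12$.

In the complete bipartite graph, the edge $u_1v_1$ and the paths $u_1v_iu_iv_1$, for $2\le i\le2^k$, are edge-disjoint. Each of these $2^k$ paths contains an edge whose labels differ by more than $4$. Different edges correspond to disjoint sets of inputs, each of measure $2^{-(d+k)}$.
\end{proof}

\begin{theorem}\label{rand}
There is a randomized non-adaptive algorithm that asks $O(2^d(d\log n+\log(1/\delta)))$ queries and, with probability at least $1-\delta$, outputs a real $d$-junta with error at most $13$.
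\end{theorem}

\begin{proof}
Ask two independent lists $U$ and $U'$, each of $\lceil2^d(2d\ln n+\ln(2/\delta))\rceil$ uniform assignments. By the union bound, $U$ is $(n,d)$-universal with probability at least $1-\delta/2$. Fix such a $U$.

For each $d$-set $S$, define a junta $g_S$ by $g_S(x)=\tilde f(a)$, where $a$ is the first assignment in $U$ with $a_S=x_S$. If $S^*$ contains the relevant variables of $f$, then $\|g_{S^*}-f\|_\infty\le1$.

The functions $g_S$ do not depend on $U'$. By Lemma~\ref{far} and the union bound, with probability at least $1-\delta/2$ the following holds for all pairs $S,T$:
\begin{equation}\label{separate}
\|g_S-g_T\|_\infty>12\quad\Longrightarrow\quad|g_S(a)-g_T(a)|>4\ \text{ for some }a\in U'.
\end{equation}

Output any $g_S$ that is within $2$ of all the answers on $U'$. One exists, since $g_{S^*}$ qualifies. The output is within $4$ of $g_{S^*}$ on $U'$. By (\ref{separate}) it is within $12$ of $g_{S^*}$ everywhere, and so within $13$ of $f$.
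\end{proof}

\section{Deterministic Adaptive Algorithms}

A second round can take the place of the randomness.

\begin{theorem}\label{adap}
There is a deterministic two round algorithm that asks $O(d2^d\log n)$ queries, runs in time $n^{O(d)}$, and outputs a real $d$-junta with error at most $13$.
\end{theorem}

\begin{proof}
In the first round, ask an $(n,d)$-universal set $U$. Lemma~\ref{greedy} constructs one of size $O(d2^d\log n)$, using one task with quota $1$ and $p_\tau=2^{-d}$ for each pattern on each $d$-set. Compute the functions $g_S$ as in the proof of Theorem~\ref{rand}.

Next, for each pair with $\|g_S-g_T\|_\infty>12$, make a task with quota $1$ that is advanced by any $a$ with $|g_S(a)-g_T(a)|>4$. By Lemma~\ref{far} we can take $p_\tau=2^{-d}$. Lemma~\ref{greedy} then constructs a set $U'$ of size $O(d2^d\log n)$ that satisfies (\ref{separate}). Ask $U'$ in the second round, and choose the output as before.
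\end{proof}

This query complexity is within a factor $O(d)$ of optimal for any number of rounds. If all the answers are $0$, a deterministic algorithm with finite error must have asked an $(n,d)$-universal set, since otherwise the target could be an arbitrary multiple of a term that it missed. Such a set has size $\Omega(2^d\log n)$,~\cite{KS,SB}. By Corollary~\ref{fixed}, achieving the same error in one round takes $2^{(1+\Omega(1))d}$ queries.

\section{Conclusions and Future Work}

The distances in the graphs of a $d$-wise bipartite connected family measure how stably it determines a junta. For $2^{11}d\log n\le2^s\le2^{d/2}$, the smallest stretch achievable with $2^{d+s}$ queries is $2\log\log(d/s)\pm O(1)$. With $O(d2^d\log n)$ queries, either randomization or a second round makes the error constant.

Three problems remain open. First, our deterministic algorithms take time $n^{O(d)}$, and we do not know whether the same errors can be reached in time $poly(2^d,n)$. Second, Corollary~\ref{fixed} does not give the exact exponent for a specific small stretch, such as $3$. Third, it would be interesting to find the optimal amplification over larger alphabets, and through them for the functions of continuous variables studied in~\cite{DPW,W11}.

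\end{document}
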